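# MINIMAX ISOTONIC ESTIMATION IN WICKSELL'S PROBLEM UNDER AN ARBITRARY MODULUS OF CONTINUITY

Claude

*Autonomous unpublished manuscript*

In Wicksell's problem the distribution function of the squared sphere radii has the form $1-V(x)/V(0)$, with $V$ decreasing. For every strictly positive modulus of continuity at a point $x>0$, we determine the minimax rate for estimating $V(x)$ and show that the isotonic estimator, which does not involve the modulus, attains it. If this rate is $n^{-1/2}$ times a slowly varying factor, the estimator also attains the exact minimax constant, for each loss $|t|^p$, $p\ge1$. This includes the Hölder exponent $1/2$, where the rate is $n^{-1/2}\log n$. For exponents $\gamma<1/2$ the rate is $n^{-2\gamma/(2\gamma+1)}$ and, under regular variation conditions, the limit is a nonnormal functional of a Poisson process.

*AMS 2020 subject classifications.* Primary 62G05; secondary 62C20, 62E20.

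*Key words and phrases.* Inverse problems, exact minimax risk, adaptation, min–max formula, Poisson limit.

## 1. Introduction

Spheres of random size are scattered through an opaque body, and a plane cut shows circular profiles of some of them. Wicksell (1925) asked how the size distribution of the spheres can be recovered from these profiles.

Let $F$ be the distribution function of the squared sphere radii, with $F(0)=0$ and $m_0=\int\sqrt y\,dF(y)<\infty$. Put $d\mu=\pi\,dF/(2m_0)$ and $V(x)=\mu(x,\infty)$. In the usual model the squared profile radii $Z_1,\dots,Z_n$ are a sample from the distribution $G$ on $(0,\infty)$ with density

$$g(z)=\mathcal K\mu(z):=\frac1\pi\int_{(z,\infty)}\frac{d\mu(y)}{\sqrt{y-z}}. \tag{1}$$

Inversion gives

$$V(x)=\int_x^\infty\frac{dG(z)}{\sqrt{z-x}},\qquad F(x)=1-\frac{V(x)}{V(0)}.$$

The parameter set $\mathscr V$ consists of the functions $V$ for which $\mu$ is a finite measure on $(0,\infty)$ with $\int\sqrt y\,d\mu(y)=\pi/2$.

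Replacing $G$ by the empirical distribution $G_n$ yields the naive estimator $V_n$. The isotonic estimator $\hat V_n$ of Groeneboom and Jongbloed (1995) is the right derivative of the least concave majorant of $x\mapsto\int_0^xV_n(y)\,dy$. The corresponding estimator of $F$ is $\hat F_n=1-\hat V_n/\hat V_n(0)$.

Groeneboom and Jongbloed proved a minimax lower bound of order $n^{-1/2}\sqrt{\log n}$. At a point $x>0$ near which $F$ has a positive continuous density, they showed that $\hat V_n(x)$ is asymptotically normal at this rate, with variance $g(x)/2$. Wang and Woodroofe (2007) gave a second proof, based on local averages of $V_n$. Golubev and Levit (1998) showed that suitably tuned kernel estimators are asymptotically efficient on Hölder classes with exponent $\gamma>1/2$.

The closest earlier work is that of Gili, Jongbloed and van der Vaart (2023). For a fixed $F$ having a local expansion of power type, with exponent $\gamma>1/2$, they obtained the variance $g(x)/(2\gamma)$ for the isotonic estimator and a matching local asymptotic minimax bound. Intervals on which $F$ is constant are studied in Gili, Jongbloed and van der Vaart (2024).

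Two questions remain. The limit theorems for $\hat V_n(x)$ concern one regular $F$ at a time, and so do not give its maximal risk over a smoothness class. Also, all these results require $g(x)<\infty$. This fails at $x=0$ for exponential or uniform radii, where $F(h)$ is of order $\sqrt h$, and $\hat V_n(0)$ enters every value of $\hat F_n$.

In Section 2 we associate an explicit rate $\rho_n$ with an arbitrary strictly positive modulus of continuity at $x$, and prove that it is a minimax lower bound. If $\sqrt n\rho_n$ is slowly varying, the bound has a sharp constant. Section 3 deals with the naive estimator and its local averages.

Section 4 contains the main result, Theorem 3. At $x>0$ the isotonic estimator attains the rate $\rho_n$ uniformly over the class, for every modulus. Whenever $\sqrt n\rho_n$ is slowly varying it also attains the sharp constant. The proof approximates the error by the value of a game played on a Brownian path. A reflection argument then shows that the absolute value of this quantity is stochastically no larger than that of a standard normal variable, however irregular $V$ may be.

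We also obtain limit distributions for exponents $\gamma\le1/2$, under conditions on the increments of $F$ on the two sides of $x$. At $\gamma=1/2$ the limit is still normal. Below $1/2$ the naive estimator has a stable limit with infinite variance, whereas at $x>0$ the limit of the isotonic estimator has lighter tails than any normal law. As an application, for exponential radii $\hat F_n(x)$ converges at the rate $n^{-1/2}\log n$ at every $x>0$. Section 5 gives examples.

We do not determine the exact minimax constant when $\sqrt n\rho_n$ is not slowly varying. At $x=0$ we prove minimaxity only in rate, for moduli of power type and absolute error loss. The origin really is different, because $\hat V_n(0)\ge V_n(0)$ for every sample. The naive estimator has a centered normal limit with variance $g(0)$, so this inequality excludes a centered normal limit with variance $g(0)/2$. Theorem 5 of Groeneboom and Jongbloed (1995) should therefore be read for $x>0$ only.

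Optimal rates under arbitrary local behavior were obtained for monotone regression and density estimation by Cator (2011). Poisson limits are known for the Grenander estimator at zero [Woodroofe and Sun (1993); Balabdaoui, Jankowski, Pavlides, Seregin and Wellner (2011)].

## 2. Minimax lower bounds for a general modulus

Fix $x\ge0$ and write

$$\omega_+(h)=V(x)-V(x+h),\qquad \omega_-(h)=V(x-h)-V(x),$$

the latter for $h\le x$. A *modulus* is a nondecreasing right-continuous function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$ and

$$\int\sqrt{x+v}\,d\omega(v)\le\pi/2. \tag{2}$$

In particular, $\omega$ is bounded. For a fixed $\delta\in(0,x]$ let

$$\Theta(\omega)=\{V\in\mathscr V:\ \omega_+\le\omega\text{ on }(0,\infty),\ \omega_-\le\omega\text{ on }(0,\delta]\}.$$

If $x=0$, we drop the condition on $\omega_-$ and put $\delta=\infty$.

Condition (2) costs no generality. If $\omega_0$ has the other properties but violates (2), choose $M$ so that $\omega=\omega_0\wedge M$ gives equality, that is, $\int_0^M(x+\omega_0^{-1}(q))^{1/2}dq=\pi/2$. Since $\omega_+$ always satisfies (2), the inequality $\omega_+\le\omega_0$ forces $\omega_+\le M$. Hence the class defined by $|V(y)-V(x)|\le\omega_0(|y-x|)$ for all $y$ lies between two classes $\Theta(\omega)$ which differ only in $\delta$. Our asymptotic bounds do not depend on $\delta$, so they apply to this class as well.

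Define

$$\bar g(h)=\frac1\pi\int\frac{d\omega(v)}{\sqrt{v\vee h}}=\frac1{2\pi}\int_h^\infty\frac{\omega(v)}{v^{3/2}}\,dv,$$

$$\Lambda(h)=\int_h^\infty\bar g(r)\,\frac{dr}r=\frac1\pi\int\frac{2+\log_+(v/h)}{\sqrt{v\vee h}}\,d\omega(v). \tag{3}$$

Both quantities increase with $\omega$. The function $\bar g$ is nonincreasing, and $\Lambda$ decreases strictly and continuously from $\infty$ to $0$. The functions $\sqrt h\,\bar g(h)$ and $\sqrt h\,\Lambda(h)$ are nondecreasing, and

$$\Lambda(h)\ge2\bar g(h)\ge\frac{2\omega(h)}{\pi\sqrt h}. \tag{4}$$

For real $n>0$ put

$$h_n=\inf\{h>0:n\omega(h)^2\ge\Lambda(h)\},\qquad \ell(n)=\Lambda(h_n),\qquad \rho_n=\sqrt{\ell(n)/n}.$$

Then $h_n\downarrow0$, $\ell(n)\uparrow\infty$ and

$$\omega(h_n-)\le\rho_n\le\omega(h_n). \tag{5}$$

Exact constants will be obtained under the following condition.

**(S)** The function $\ell(n)=n\rho_n^2$ is slowly varying at infinity.

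We use (S) through the next lemma. All lemmas are proved in the Appendix.

**LEMMA 1.** *Under* (S), *$\bar g(h)/\Lambda(h)\to0$ as $h\downarrow0$, and $\Lambda$ is slowly varying at zero. Moreover, there are sequences $B_n\to\infty$ and $0<b_n\le c_n\to0$ such that*

$$\Lambda(b_n)\sim\Lambda(c_n)\sim\ell(n),\qquad\frac{\omega(B_nb_n)}{\rho_n}\to0,\qquad\frac{\omega(c_n)}{\rho_n}\to\infty,\qquad nb_n\ell(n)\to\infty .$$

Throughout, $C$ denotes an absolute constant which may change from line to line, and $\xi$ is a standard normal variable. For $p\ge1$ the minimax risk is

$$R_p(n)=\inf_{T_n}\sup_{V\in\Theta(\omega)}E_V|T_n-V(x)|^p .$$

**THEOREM 1.** *There is an absolute constant $c>0$ such that, for every $x\ge0$, every modulus and every $p\ge1$,*

$$\liminf_{n\to\infty}\rho_n^{-p}R_p(n)\ge c^p .$$

*If* (S) *holds, then $c^p$ can be replaced by $E|\xi|^p$.*

**PROOF.** Like Groeneboom and Jongbloed (1995) and Gili, Jongbloed and van der Vaart (2023), we use perturbations with a density resembling $1/(y-x)$. To allow for an arbitrary $\omega$, we attach one such perturbation to each sphere size and then mix over the sizes.

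Fix $\eta\in(0,1/2]$ and $d>0$, with $d<x$ if $x>0$. Let $h\to0$ with $n$ in a way to be specified, and assume $e^2h<d$. Let $\tilde\omega$ be the image of the measure $d\omega$ under $v\mapsto v\vee e^2h$. For $v\ge e^2h$ define a signed measure on $(0,\infty)$ by

$$d\nu_v(y)=\frac1{\pi\sqrt v}\,\frac{1\{h\le|y-x|\le v\wedge d\}}{y-x}\,dy .$$

Put $f_v=\mathcal K\nu_v$ and $g_v=\mathcal K\delta_{x+v}$, where $\delta_y$ is the unit mass at $y$.

**LEMMA 2.** *We have $|f_v|\le Ch^{-1/2}g_v$ and, with $0/0=0$,*

$$\int_0^\infty\frac{f_v^2}{g_v}\,dz\le\frac{\log((v\wedge d)/h)+C}{\pi\sqrt v}.$$

Let $\nu=\int\nu_v\,d\tilde\omega(v)$. By (3), its mass to the right of $x$ is

$$Q=\int\frac{\log((v\wedge d)/h)}{\pi\sqrt v}\,d\tilde\omega(v)=\Lambda(e^2h)-O(1).$$

Thus $Q\to\infty$, and also $Q\ge2\bar g(e^2h)$. If $x>0$, the mass to the left of $x$ is $-Q$. Since $\sqrt{x+u}-\sqrt{(x-u)_+}\le\sqrt{2u}$, the number $\bar m=\int\sqrt y\,d\nu(y)$ lies in $[0,\omega(\infty)]$.

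Fix $y_0>x+d$ so large that $\pi/\sqrt{y_0}\le\eta\,\omega(y_0-x)$. With $\varepsilon=\eta\,\omega(h)/4$ and $|\theta|\le\varepsilon$, define the positive measure

$$\mu_\theta=(1-\eta)\int\delta_{x+v}\,d\tilde\omega(v)+\frac{\varepsilon|\nu|+\theta\nu}{Q}+\alpha_\theta\delta_{y_0},$$

where $\alpha_\theta$ is chosen to make $\int\sqrt y\,d\mu_\theta=\pi/2$. Then $\alpha_\theta=\alpha_0-\theta\bar m/(Q\sqrt{y_0})$. By (2), $\eta\le\alpha_\theta\sqrt{y_0}\le\pi/2$ for large $n$.

The three terms of $\mu_\theta$ give the interval $(x,x+r]$ masses at most $(1-\eta)\omega(r)$, $\eta\omega(r)/2$ and $\eta\omega(r)/2$. The mass of $(x-r,x]$ is at most $2\varepsilon1\{r\ge h\}\le\omega(r)$. So the corresponding function $V_\theta$ belongs to $\Theta(\omega)$, and

$$V_\theta(x)-V_0(x)=\theta\Big(1-\frac{\bar m}{Q\sqrt{y_0}}\Big)=\theta(1+o(1)). \tag{6}$$

Write $p_\theta=\mathcal K\mu_\theta=p_0(1+\theta\zeta)$. Then $\int\zeta p_0=0$, and

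$$Q\zeta p_0=\int f_v\,d\tilde\omega(v)-\frac{\bar m}{\sqrt{y_0}}\mathcal K\delta_{y_0},\qquad p_0\ge(1-\eta)\int g_v\,d\tilde\omega(v)+\alpha_0\mathcal K\delta_{y_0}.$$

By the Cauchy–Schwarz inequality,

$$Q^2\zeta^2p_0\le\frac1{1-\eta}\int\frac{f_v^2}{g_v}\,d\tilde\omega(v)+\frac{\bar m^2}{\alpha_0y_0}\mathcal K\delta_{y_0}.$$

Lemma 2 therefore gives

$$J:=\int\zeta^2p_0\le\frac{Q+C\bar g(e^2h)+O(1)}{(1-\eta)Q^2},\qquad\|\zeta\|_\infty=O\Big(\frac1{Q\sqrt h}\Big). \tag{7}$$

For the first assertion take $\eta=1/2$, $h=h_n$ and $\theta=\rho_n/8$, which is allowed by (5). Since $\Lambda(e^2h)\ge\Lambda(h)/e$, we have $n\theta^2J\le C$ for large $n$. The squared Hellinger distance $\frac12\int(\sqrt{p_\theta}-\sqrt{p_0})^2$ is at most $\theta^2J/2$. Le Cam's two-point inequality yields

$$R_1(n)\ge\tfrac14|V_\theta(x)-V_0(x)|\,(1-\theta^2J/2)^{2n}.$$

The assertion follows from (6) and $R_p\ge R_1^p$.

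Under (S) take $h=c_n$. Then $Q\sim\ell(n)$ and $\varepsilon/\rho_n\to\infty$, so $\theta=t\rho_n$ is eventually allowed for each real $t$. By (7) and Lemma 1,

$$\limsup n\rho_n^2J\le(1-\eta)^{-1},\qquad\rho_n\|\zeta\|_\infty=O\big((nc_n\ell(n))^{-1/2}\big)\to0 .$$

Consider a subsequence along which $n\rho_n^2J\to I$. If $I=0$, the two-point inequality with large $t$ shows that $R_1(n)/\rho_n\to\infty$. If $I>0$, then under $p_0$

$$\sum_{i=1}^n\log\frac{p_{t\rho_n}}{p_0}(Z_i)=t\Delta_n-\tfrac12t^2I+o_p(1),\qquad\Delta_n=\rho_n\sum_{i=1}^n\zeta(Z_i)\to_{\mathscr D}\mathscr N(0,I).$$

Given this expansion and (6), the Hájek–Le Cam minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5] bounds the limiting normalized risk from below by $E|I^{-1/2}\xi|^p$. This is at least $(1-\eta)^{p/2}E|\xi|^p$. Now let $\eta\downarrow0$. □

## 3. The naive estimator and its local averages

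From now on functions of an observation $z$ are written in the variable $u=z-x$, and $Gf$ stands for $\int f(z-x)\,dG(z)$. For $r,s,t\ge0$ define

$$\psi_r(u)=\frac{1\{u>r\}}{\sqrt u},\qquad w_r(u)=\frac1{\sqrt{r\vee|u|}},\qquad\phi_{s,t}(u)=\frac1{s+t}\int_{-s}^t\psi_0(u-v)\,dv,$$

with $\phi_{0,0}=\psi_0$. Then $V_n(x)=G_n\psi_0$. For $s\le x$, $G_n\phi_{s,t}$ is the average of $V_n$ over $[x-s,x+t]$.

By (1), the truncated second moment of $\psi_0$ is

$$L(r):=G\psi_r^2=\frac1\pi\int_{(r,\infty)}\frac{\log(v/r)+2\log(1+\sqrt{1-r/v})}{\sqrt v}\,d\omega_+(v).$$

Comparison with (3) shows that

$$L\le\Lambda\ \text{ if }\omega_+\le\omega,\qquad L\ge\Lambda-2\bar g\ \text{ if }\omega_+=\omega. \tag{8}$$

Let $k_n$ be the solution of $nk_n\Lambda(k_n)=1$. The following is a routine extension of Theorem 2 of Groeneboom and Jongbloed (1995).

**PROPOSITION 1.** *If $x\ge0$ and $\omega=\omega_+$ is a modulus satisfying* (S), *then*

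$$\sqrt{n/\Lambda(k_n)}\,\big(V_n(x)-V(x)\big)\to_{\mathscr D}\mathscr N(0,1).$$

**PROOF.** By (8) and Lemma 1, $G(\psi_0^21\{\psi_0<y\})=L(y^{-2})\sim\Lambda(y^{-2})$ is slowly varying and unbounded. So $\psi_0$ is in the domain of attraction of the normal law, and the centered sums may be normed by any $y_n\to\infty$ with $nL(y_n^{-2})\sim y_n^2$ [Feller (1971), Section XVII.5]. Take $y_n=k_n^{-1/2}$. □

To control all local averages at once we need three lemmas. Write $\|b\|_{BV}$ for the sum of the supremum norm and the total variation of a function $b$. Let $\epsilon_1,\epsilon_2,\dots$ be independent random signs, independent of the sample.

**LEMMA 3.** *Let $w\ge0$ be $G$-integrable, and let $S$ be the supremum of $|(G_n-G)(wb)|$ over a class of functions $b$ with $\|b\|_{BV}\le1$. Then, for $p\ge1$,*

$$\|S\|_p\le4\Big\|\frac1n\sum_{i=1}^n\epsilon_iw(Z_i-x)\Big\|_p\le C\sqrt{\frac{p\,Gw^2}n}+\frac{Cp\|w\|_\infty}n,$$

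*and*

$$ES^4\le C\,\frac{Gw^2}n\Big(\frac{Gw^2}n+\frac{\|w\|_\infty^2}{n^2}\Big).$$

**LEMMA 4.** *Let $0\le h\le s\vee t$.*

(i) *We have $\|\phi_{s,t}/w_h\|_{BV}\le C$.*

(ii) *If $r>0$, $s\vee t\le2r$ and $h\le r'\le2r$, then $\|(\phi_{s,t}-\psi_{r'})/(rw_hw_r^2)\|_{BV}\le C$.*

For $A\ge1$ let $\Theta_A(\omega)$ be defined as $\Theta(\omega)$, but with the weaker requirement $\omega_-\le A\omega$ on $(0,\delta]$.

**LEMMA 5.** *If $V\in\Theta_A(\omega)$, then $G[x-r,x+r]\le CAr\bar g(r)$ for $r\le\delta$. Moreover, for all $r>0$,*

$$Gw_r^2\le CA\Lambda(r)+1/\delta,\qquad G(rw_r^3)^2\le C'\bar g(r),$$

*where $C'$ depends only on $\omega$, $\delta$ and $A$.*

## 4. Risk and limit distributions of the isotonic estimator

For a function $H$ on $[0,x]\times[0,\infty)$ write

$$\operatorname{val}H=\inf_{0\le s\le x}\ \sup_{t\ge0}H(s,t).$$

Put

$$X_n(s,t)=(G_n-G)\phi_{s,t},\qquad D(s,t)=\frac1{s+t}\int_{-s}^t\{V(x+v)-V(x)\}\,dv,$$

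with $D(0,0)=0$. The function $D$ is nondecreasing in $s$ and nonincreasing in $t$. Almost surely no observation equals $x$, and then $V_n$ is continuous at $x$. The min–max formula for the slope of a concave majorant [see Robertson, Wright and Dykstra (1988)] therefore gives

$$\hat V_n(x)-V(x)=\operatorname{val}(X_n+D)\quad\text{a.s.} \tag{9}$$

We start with a bound which needs no assumption on $V$. Deriving such bounds from the min–max formula and a maximal inequality is familiar in isotonic regression; see Zhang (2002).

**THEOREM 2.** *Let $V\in\mathscr V$ and $n\ge1$. For $0<h\le x$ and $p\ge1$,*

$$\|\hat V_n(x)-V(x)\|_p\le\omega_-(h-)\vee\omega_+(h-)+C\sqrt{\frac{p\,Gw_h^2}n}+\frac{Cp}{n\sqrt h}.$$

*For $x=0$ and $h>0$,*

$$E|\hat V_n(0)-V(0)|\le C\,G(w_01\{u\le h\})+C\sqrt{Gw_h^2/n}.$$

**PROOF.** Taking $s=h$ in (9) for an upper bound, and $t=h$ for a lower bound, we get

$$|\hat V_n(x)-V(x)|\le\omega_-(h-)\vee\omega_+(h-)+\sup_{s\vee t\ge h}|X_n(s,t)|.$$

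Apply Lemma 4(i) and Lemma 3 with $w=w_h$.

If $x=0$, the error lies between $X_n(0,0)$ and $\sup_tX_n(0,t)$. Use Lemma 4(i) and the first inequality of Lemma 3 with $w=w_0$ and $p=1$. Bound the terms with $Z_i\le h$ in $L_1$ and the sum of the other terms in $L_2$. □

The next theorem is our main result.

**THEOREM 3.** *Let $\omega$ be a modulus and $p\ge1$.*

(i) *If $x>0$, then for all sufficiently large $n$,*

$$\sup_{V\in\Theta(\omega)}\|\hat V_n(x)-V(x)\|_p\le Cp\,\rho_n .$$

(ii) *If $x>0$ and* (S) *holds, then for every $a>0$,*

$$\limsup_{n\to\infty}\sup_{V\in\Theta(\omega)}P_V\{|\hat V_n(x)-V(x)|>a\rho_n\}\le P\{|\xi|>a\}, \tag{10}$$

*and*

$$\sup_{V\in\Theta(\omega)}E_V|\hat V_n(x)-V(x)|^p\ \sim\ R_p(n)\ \sim\ E|\xi|^p\,\rho_n^p .$$

(iii) *If $x=0$, then $\sup_{V\in\Theta(\omega)}E_V|\hat V_n(0)-V(0)|\le C\sqrt{\Lambda(k_n)/n}$. This is $O(\rho_n)$ if $\omega(h)\asymp h^\gamma$ as $h\downarrow0$ for some $\gamma>0$.*

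**PROOF.** (i) Take $n$ so large that $h_n\le\delta$ and $\ell(n)\ge1/\delta$, and use Theorem 2 with $h=h_n$. The first two terms are handled by (5) and Lemma 5. For the third, (4) and (5) give $n\rho_n^2\ge2\rho_n/(\pi\sqrt{h_n})$, that is, $1/(n\sqrt{h_n})\le\pi\rho_n/2$.

(ii) Let $V$ vary with $n$ in an arbitrary way, so that $G$, $L$ and $D$ depend on $n$ as well. The normalized functions $D$ need not converge. We therefore approximate only the random part of (9), and then prove an inequality which is valid for every $D$. With $b_n$ as in Lemma 1, put

$$\sigma_n^2=\Lambda(b_n)/n\sim\rho_n^2,\qquad\tau_n(r)=L(r\vee b_n)/\Lambda(b_n).$$

The function $\tau_n$ is continuous, nonincreasing and vanishes at infinity. By (8) it is at most $1$. Let $W$ be a standard Brownian motion.

**LEMMA 6.** *Let $x>0$, assume* (S), *and let $V\in\Theta_A(\omega)$ depend on $n$, with $A$ fixed. Then the bounded Lipschitz distance between the laws of*

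$$\frac{\hat V_n(x)-V(x)}{\sigma_n}\qquad\text{and}\qquad\operatorname{val}\Big\{W(\tau_n(s\vee t))+\frac{D(s,t)}{\sigma_n}\Big\}$$

*tends to zero.*

**LEMMA 7.** *Let $\tau:[0,\infty)\to[0,1]$ be continuous and nonincreasing, with $\tau(\infty)=0$. Let $D$ be any continuous function on $[0,x]\times[0,\infty)$ which is nondecreasing in $s$, nonincreasing in $t$ and zero at $(0,0)$. Then, for $a>0$,*

$$P\big\{|\operatorname{val}\{W(\tau(s\vee t))+D(s,t)\}|>a\big\}\le P\{|\xi|>a\}.$$

Every $V\in\Theta(\omega)$ is continuous at $x$, so Lemma 7 applies to $\tau_n$ and $D/\sigma_n$. Together with Lemma 6 it shows that the left side of (10) is at most $P\{|\xi|>a'\}$ for each $a'<a$. This proves (10).

Part (i), with $p+1$ in place of $p$, allows us to integrate (10) against $pa^{p-1}da$. Hence the maximal risk of $\hat V_n(x)$ is at most $(E|\xi|^p+o(1))\rho_n^p$. Theorem 1 supplies the reverse inequality.

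(iii) For $x=0$, relation (1) gives

$$G(w_01\{u\le h\})=\frac2\pi\int\arcsin\sqrt{(h/v)\wedge1}\,d\omega_+(v)\le\pi\sqrt h\,\bar g(h). \tag{11}$$

Use Theorem 2 with $h=k_n$, together with (4), Lemma 5 and $\sqrt{k_n}\,\Lambda(k_n)=\sqrt{\Lambda(k_n)/n}$.

If $\omega(h)\asymp h^\gamma$ with $\gamma<1/2$, then $\Lambda(h)\asymp h^{\gamma-1/2}$ and $k_n\asymp h_n$. If $\gamma\ge1/2$, then $\Lambda(h)$ is of the order of a power of $\log(1/h)$, and $\log k_n\asymp\log h_n$. In both cases $\Lambda(k_n)\asymp\ell(n)$. □

We turn to limit distributions at a fixed $V$.

**THEOREM 4.** (i) *Let $x>0$. Suppose that $\omega=\omega_+$ is a modulus satisfying* (S), *and that $\omega_-(h)\asymp\omega_+(h)$ as $h\downarrow0$. Then*

$$\rho_n^{-1}\big(\hat V_n(x)-V(x)\big)\to_{\mathscr D}\mathscr N(0,1).$$

(ii) *Let $x=0$ and $\omega_+(h)\sim K\sqrt h$ with $K>0$. Then*

$$\frac{\sqrt n}{\log n}\big(\hat V_n(0)-V(0)\big)\to_{\mathscr D}\mathscr N\Big(0,\frac K{4\pi}\Big).$$

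**PROOF.** (i) We have $V\in\Theta_A(\omega)$ for suitable $A$ and $\delta$, so Lemma 6 applies. Choosing $t=0$ or $s=0$ shows that the value occurring there lies between

$$\inf_{s\le x}\{W(\tau_n(s))+D(s,0)/\sigma_n\}\quad\text{and}\quad\sup_t\{W(\tau_n(t))+D(0,t)/\sigma_n\}.$$

By (8) and Lemma 1, $\tau_n\to1$ uniformly on $[0,2c_n]$. For $s,t\ge2c_n$ we have $D(s,0)\ge\omega_-(c_n)/2$ and $D(0,t)\le-\omega_+(c_n)/2$, while $\omega_\pm(c_n)/\sigma_n\to\infty$. Hence both bounds tend to $W(1)$ almost surely.

(ii) Take $\omega=\omega_+$. Then $\bar g(h)\sim K\log(1/h)/(2\pi)$ and $\Lambda(h)\sim K\log^2(1/h)/(4\pi)$. Both $\ell(n)$ and $\Lambda(k_n)$ are equivalent to $K\log^2n/(4\pi)$. By Proposition 1 it suffices to show that $\hat V_n(0)-V_n(0)=o_p(\rho_n)$.

Let $b=1/(n\log n)$ and $r=(\log n)^3/n$. Use Lemma 4(ii) with $h=r'=0$ and the first inequality of Lemma 3, splitting the sum at $b$. This gives

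$$E\sup_{t\le2r}|X_n(0,t)-X_n(0,0)|\le C\,G(w_01\{u\le b\})+C\sqrt{\frac{L(b)-L(r)+G(rw_r^3)^2}n}.$$

By (8), (11) and Lemma 5, the right side is $O(\sqrt{\log n\log\log n/n})=o(\rho_n)$.

Lemmas 3–5 also give $\sup_{t>2r}|X_n(0,t)|=O_p(\rho_n)$. For $t>2r$ we have $D(0,t)\le-\omega(r)/2$, and $\omega(r)/\rho_n\to\infty$. With probability tending to one these $t$ therefore do not contribute to (9), and the claim follows. □

Below the exponent $1/2$, the windows that matter in (9) contain only $O_p(1)$ observations. Suppose that $\omega_+$ is regularly varying at zero with index $\gamma\in(0,1/2)$. If $x>0$, suppose also that $\omega_-(h)/\omega_+(h)\to\beta\in[0,\infty)$. Choose $a_n\to0$ such that

$$n\sqrt{a_n}\,\omega_+(a_n)\to1 .$$

For $\omega_+(h)\sim Kh^\gamma$ this means that $n\sqrt{a_n}\sim K^{-1/(2\gamma+1)}n^{2\gamma/(2\gamma+1)}$.

With $\mathrm B$ the beta function, let $\Pi$ be a Poisson process with intensity

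$$\lambda(u)=\frac\gamma\pi|u|^{\gamma-1/2}\times\begin{cases}\mathrm B(\frac12,\frac12-\gamma),&u>0,\\[2pt] \mathrm B(\gamma,\frac12-\gamma)+\beta\,\mathrm B(\gamma,\frac12),&u<0.\end{cases}$$

If $x=0$, set $\lambda(u)=0$ for $u<0$. Define

$$X^R(s,t)=\int_{[-R,R]}\phi_{s,t}(u)\,\{d\Pi(u)-\lambda(u)\,du\},\qquad X=\lim_{R\to\infty}X^R .$$

The existence of this limit is part of Lemma 8 below. Finally, put

$$\Gamma=\inf_{s\ge0}\sup_{t\ge0}\Big\{X(s,t)+\frac{\beta s^{1+\gamma}-t^{1+\gamma}}{(1+\gamma)(s+t)}\Big\},\qquad\Gamma_0=\sup_{t\ge0}\Big\{X(0,t)-\frac{t^\gamma}{1+\gamma}\Big\},$$

where the first fraction is read as $0$ at $s=t=0$.

**THEOREM 5.** *Under these assumptions, $n\sqrt{a_n}(V_n(x)-V(x))\to_{\mathscr D}X(0,0)$, which is stable with index $1+2\gamma$. Moreover,*

$$n\sqrt{a_n}\,\big(\hat V_n(x)-V(x)\big)\to_{\mathscr D}\begin{cases}\Gamma,&x>0,\\ \Gamma_0,&x=0.\end{cases}$$

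*The variable $\Gamma$ is unbounded below, and $\|\Gamma\|_p=O(p^{2\gamma/(2\gamma+1)})$ as $p\to\infty$, whereas $E\Gamma_0^2=\infty$. In particular, neither limit is normal or degenerate.*

**PROOF.** Take $\omega=\omega_+$, so that $V\in\Theta_A(\omega)$ for suitable $A$ and $\delta$. Constants $C'$ may now depend on $V$. Karamata's theorem [Bingham, Goldie and Teugels (1987), Section 1.5] gives $\bar g(h)\asymp\Lambda(h)\asymp\omega(h)/\sqrt h$ as $h\downarrow0$. Also $na_n\to0$. By Lemma 5, for every $r>0$,

$$\limsup_{n\to\infty}\,na_n\{\bar g(ra_n)+Gw_{ra_n}^2\}\le C'r^{\gamma-1/2}. \tag{12}$$

Let $C_0$ be the space of continuous functions on $[0,\infty)^2$ vanishing at infinity, with the supremum norm.

**LEMMA 8.** *As $R\to\infty$, $X^R$ converges in probability in $C_0$. The processes $\tilde X_n(s,t)=n\sqrt{a_n}X_n(a_ns,a_nt)$ converge in distribution in $C_0$ to its limit $X$.*

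This gives the limit of the naive estimator. The variable $X(0,0)$ is a compensated sum of positive jumps $u^{-1/2}$. Its Lévy measure gives $(y,\infty)$ the mass $\int_0^{y^{-2}}\lambda$, a multiple of $y^{-1-2\gamma}$. So it is stable, and its positive part has infinite second moment. Since $\Gamma_0\ge X(0,0)$, also $E\Gamma_0^2=\infty$.

The functions $\tilde D_n(s,t)=n\sqrt{a_n}D(a_ns,a_nt)$ converge uniformly on compact sets to the deterministic term in the definition of $\Gamma$, or of $\Gamma_0$ if $x=0$. By (9), the normalized error is $\inf_{s\le x/a_n}\sup_t(\tilde X_n+\tilde D_n)$.

Let $f\in C_0$. Replacing $f(s,t)$ by $f(s\wedge R,t\wedge R)$ changes $\inf\sup(f+\tilde D_n)$ by at most $2\sup_{s\vee t\ge R}|f|$. After this replacement, the monotonicity of $\tilde D_n$ allows both variables to be restricted to $[0,R]$. The same holds for the limiting drift. Hence the maps $f\mapsto\inf\sup(f+\tilde D_n)$ converge pointwise to the limiting map. They are Lipschitz with constant $1$, so Lemma 8 and the extended continuous mapping theorem give the asserted convergence.

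Now let $x>0$. Theorem 2 with $h=ra_n$, (12) and Fatou's lemma give

$$\|\Gamma\|_p\le C'\big(r^\gamma+\sqrt{pr^{\gamma-1/2}}+pr^{-1/2}\big).$$

For $r=p^{2/(2\gamma+1)}$ each of the three terms equals $p^{2\gamma/(2\gamma+1)}$, which is $o(\sqrt p)$.

It remains to show that $\Gamma$ is unbounded below. For $t\le R$ we have $\phi_{0,t}\ge1/(2\sqrt R)$ on $[R/2,R]$, so $\int_0^R\phi_{0,t}\lambda\ge R^\gamma/C'$. For $t>R$ the drift at $(0,t)$ is below $-R^\gamma/(1+\gamma)$. Choosing $s=0$, we find on the event $\{\Pi[0,R]=0\}$ that

$$\Gamma\le-R^\gamma/C'+\|X-X^R\|_\infty .$$

This event has positive probability and is independent of the last term. For large $R$ that term is at most $1$ with probability at least $1/2$. □

Roughness at the origin governs the estimation of $F$ at every smoother point.

**COROLLARY 1.** *Suppose that $F(h)\sim ch^\gamma$ as $h\downarrow0$, with $c>0$ and $0<\gamma\le1/2$. Let $x_1>0$ satisfy $F(x_1)<1$ and $F(y)-F(x_1)=O(|y-x_1|^{\gamma'})$ for some $\gamma'>\gamma$. If $\gamma=1/2$, then*

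$$\frac{\sqrt n}{\log n}\big(\hat F_n(x_1)-F(x_1)\big)\to_{\mathscr D}\mathscr N\Big(0,\frac{cm_0}{2\pi^2}(1-F(x_1))^2\Big).$$

*If $\gamma<1/2$, then*

$$n^{2\gamma/(2\gamma+1)}\big(\hat F_n(x_1)-F(x_1)\big)\to_{\mathscr D}\frac{(cV(0))^{1/(2\gamma+1)}}{V(0)}\,(1-F(x_1))\,\Gamma_0 .$$

**PROOF.** We have

$$\hat F_n(x_1)-F(x_1)=\frac{(1-F(x_1))(\hat V_n(0)-V(0))-(\hat V_n(x_1)-V(x_1))}{\hat V_n(0)}.$$

By Theorem 3(i) and the rates listed in Section 5, the error at $x_1$ is of smaller order than the error at $0$. Apply Theorem 4(ii) or Theorem 5 with $K=cV(0)$, and recall that $V(0)=\pi/(2m_0)$. □

## 5. Examples

The entries below follow by inserting the modulus in (3). Here $\bar g(0)=\pi^{-1}\int v^{-1/2}d\omega(v)$, which equals $g(x)$ when $\omega=\omega_+$.

| $\omega(h)$ as $h\downarrow0$ | $\rho_n^2$ | (S) holds |
|---|---|---|
| $\asymp\exp(-h^{-\alpha})$, $\alpha>0$ | $\sim\bar g(0)\log\log n/(\alpha n)$ | yes |
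| $\asymp h^\gamma$, $\gamma>1/2$ | $\sim\bar g(0)\log n/(2\gamma n)$ | yes |
| $\sim K\sqrt h\,\log^\alpha(1/h)$, $\alpha>-1$ | $\sim K(\log n)^{\alpha+2}/\{2\pi(\alpha+1)(\alpha+2)n\}$ | yes |
| $\asymp h^\gamma$, $0<\gamma<1/2$ | $\asymp n^{-4\gamma/(2\gamma+1)}$ | no |
| $\asymp\log^{-\alpha}(1/h)$, $\alpha>0$ | $\asymp(\log n)^{-2\alpha}$ | no |

At $x>0$ the same estimator attains the minimax rate in all five rows, and the minimax constant in the first three. In the second row Theorem 4(i) returns the known variances $g(x)/2$ and $g(x)/(2\gamma)$. In the third row $\ell(n)\sim\Lambda(k_n)$, so under the conditions of Theorem 4(i) the naive and isotonic estimators have the same limit distribution.

If the sphere radii are exponentially distributed, Corollary 1 applies with $\gamma=1/2$ and $c=1/m_0$. For every $x_1>0$,

$$\frac{\sqrt n}{\log n}\cdot\frac{\hat F_n(x_1)-F(x_1)}{1-F(x_1)}\to_{\mathscr D}\mathscr N\Big(0,\frac1{2\pi^2}\Big).$$

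If the radii have a gamma distribution with shape parameter $k<1$, then $\gamma=k/2$. The rate is $n^{-k/(k+1)}$, and the limit has infinite variance.

## APPENDIX

**PROOF OF LEMMA 1.** Let $\Omega(h)=\omega(h)/(\sqrt h\Lambda(h))$, which is at most $\pi/2$ by (4). Let $N(h)=\Lambda(h)/\omega(h)^2$. Then $h_{N(h)}=h$, so $\ell(N(h))=\Lambda(h)$.

We first show that $\Omega(h)\to0$. Suppose that $\Omega(h)\ge\varepsilon>0$ along a sequence $h\to0$. Along it, $\omega(2h)\le(\pi/2)\sqrt{2h}\,\Lambda(h)\le C\omega(h)/\varepsilon$. Also $\Lambda(2h)\ge\Lambda(h)/\sqrt2$. Thus $N(h)/N(2h)$ is bounded, and it is at least $1$. By (S), $\Lambda(2h)/\Lambda(h)\to1$. On the other hand,

$$\Lambda(h)-\Lambda(2h)\ge\bar g(2h)\log2\ge\frac{\omega(h)\log2}{\pi\sqrt{2h}}\ge\frac{\varepsilon\log2}{\pi\sqrt2}\Lambda(h),$$

which is a contradiction.

For fixed $B>1$,

$$\bar g(h)=\frac1{2\pi}\int_h^{Bh}\frac{\omega(v)}{v^{3/2}}\,dv+\bar g(Bh)\le\Lambda(h)\Big\{\frac{\log B}{2\pi}\sup_{v\le Bh}\Omega(v)+\frac1{\log B}\Big\}.$$

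Hence $\bar g/\Lambda\to0$. Since $-h\Lambda'(h)=\bar g(h)$, the function $\Lambda$ is slowly varying.

Still with $B$ fixed, put $b=h_{Bn}/(2B)$ and $c=h_{n/B}$. Then $\Lambda(b)\sim\Lambda(c)\sim\ell(n)$. By (5),

$$\omega(Bb)\le\rho_{Bn}\sim\rho_n/\sqrt B,\qquad\omega(c)\ge\rho_{n/B}\sim\sqrt B\rho_n .$$

Finally $Bn\ge N(h_{Bn})$, so that $nb\Lambda(b)\ge\{2B^2\Omega(h_{Bn})^2\}^{-1}\to\infty$. Now let $B=B_n$ tend to infinity sufficiently slowly. □

**PROOF OF LEMMA 2.** Define

$$\kappa(u)=\frac1\pi\int_{\{y>u,\ |y|\ge1\}}\frac{dy}{y\sqrt{y-u}}.$$

This function is locally bounded and equals $u^{-1/2}$ for $u\ge1$. For $u<0$ the principal value of the same integral over all $y>u$ is zero, as the substitution $y=u+t^2$ shows. Hence, for $u\le-2$,

$$\kappa(u)=\frac1\pi\int_0^1\Big\{\frac1{\sqrt{|u|-y}}-\frac1{\sqrt{|u|+y}}\Big\}\frac{dy}y=O(|u|^{-3/2}).$$

Put $r=v\wedge d$ and $u=z-x$. For $z>0$,

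$$j(u):=\pi\sqrt v\,f_v(z)=h^{-1/2}\kappa(u/h)-r^{-1/2}\kappa(u/r).$$

This also holds when $x=0$, because mass at negative $y$ would not affect $f_v(z)$.

So $j=0$ on $[r,\infty)$, and $|j(u)-u^{-1/2}|\le Cr^{-1/2}$ on $[h,r)$. For $u<h$,

$$|j(u)|\le C\sum_{a\in\{h,r\}}a\,(a\vee|u|)^{-3/2}.$$

For $u<v$ we have

$$\frac{f_v}{g_v}=j\sqrt{1-u/v},\qquad\frac{f_v^2}{g_v}=\frac{j^2\sqrt{1-u/v}}{\pi\sqrt v}.$$

On $[h,r)$ the square root is at most $1$, $|j|\le Ch^{-1/2}$, and $\int_h^rj^2\le\log(r/h)+C$.

On $u<h$ the square root is at most $\sqrt{1+|u|/a}$ for both values of $a$. The function $a(a\vee|u|)^{-3/2}\sqrt{1+|u|/a}$ is at most $\sqrt{2/a}$. The integral of $a^2(a\vee|u|)^{-3}\sqrt{1+|u|/a}$ over the real line is finite and does not depend on $a$. Both assertions follow. □

**PROOF OF LEMMA 3.** By symmetrization [van der Vaart and Wellner (1996), Lemma 2.3.1], $\|S\|_p$ is at most twice the $L_p$-norm of $\sup_b|n^{-1}\sum\epsilon_i(wb)(Z_i-x)|$. Condition on the sample and order it. Summation by parts bounds this supremum by

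$$\max_{k\le n}\Big|\frac1n\sum_{i\le k}\epsilon_iw(Z_{(i)}-x)\Big| .$$

Lévy's inequality gives the first bound. The second follows from Bernstein's inequality. The last follows from $E(\sum\epsilon_iw(Z_i-x))^4\le3n^2(Gw^2)^2+nGw^4$. □

**PROOF OF LEMMA 4.** (i) The case $s=t=0$ is trivial, so let $m=s\vee t>0$. The function $\phi_{s,t}$ vanishes to the left of $-s$, increases on $[-s,t]$ to $2/\sqrt{s+t}\le2/\sqrt m$, and then decreases. On $[-2m,2m]$ the function $1/w_h$ has two monotone pieces and is at most $\sqrt{2m}$. So the product has bounded norm there.

For $u\ge2m$ the product is the average over $v\in[-s,t]$ of $(1-v/u)^{-1/2}$. Each of these functions is monotone in $u$ and bounded by $\sqrt2$.

(ii) The function in question is $(\phi_{s,t}/w_h-1_{(r',\infty)})\max(1,|u|/r)$. It vanishes for $u<-2r$, and by (i) it has bounded norm on $[-4r,4r]$. For $u\ge4r$ it is the average over $v\in[-s,t]$ of $(v/r)\chi(v/u)$, where $\chi(y)=\{(1-y)^{-1/2}-1\}/y$. Here $|v/r|\le2$, and $\chi$ is smooth on $[-1/2,1/2]$. □

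**PROOF OF LEMMA 5.** A unit mass of $\mu$ at $x+v$ contributes nothing to $G[x-r,x+r]$ if $v\le-r$, and at most $Cr/\sqrt{v\vee r}$ otherwise. Hence, for $r\le\delta$,

$$G[x-r,x+r]\le C\sqrt r\,\omega_-(r)+Cr\bar g(r)\le CAr\bar g(r),$$

by (4). The term with $\omega_-$ is absent if $x=0$. Since $r\bar g(r)$ is increasing and $G$ is a probability measure, a bound $C'r\bar g(r)$ holds for all $r$. The other assertions follow from

$$Gw_r^2=\int_r^\infty G[x-v,x+v]\,\frac{dv}{v^2},\qquad G(rw_r^3)^2=3r^2\int_r^\infty G[x-v,x+v]\,\frac{dv}{v^4}.$$

In the first integral we bound the probability by $1$ for $v>\delta$. □

**PROOF OF LEMMA 6.** Write $b=b_n$, $B=B_n$ and $M(r)=(G_n-G)\psi_{r\vee b}$. The proof has three steps.

*Step 1: the noise depends only on $s\vee t$.* For $j\ge0$ let $r_j=2^jb$, and let $S_j$ be the supremum of $|X_n(s,t)-M(s\vee t)|$ over $r_j\le s\vee t\le2r_j$. Use Lemma 4(ii) with $h=r=r_j$ and $r'=s\vee t$. Lemmas 3 and 5 then give

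$$ES_j^4\le C'\,\frac{\bar g(r_j)}n\Big(\frac{\bar g(b)}n+\frac1{n^2b}\Big).$$

Now $\sum_j\bar g(r_j)\le\bar g(b)+\Lambda(b)/\log2\le2\Lambda(b)$. By Lemma 1,

$$\sigma_n^{-4}E\sup_{s\vee t\ge b}|X_n(s,t)-M(s\vee t)|^4\le C'\Big(\frac{\bar g(b)}{\Lambda(b)}+\frac1{nb\Lambda(b)}\Big)\to0. \tag{13}$$

*Step 2: an invariance principle for $M$.* For $q\in[0,1]$ let

$$r(q)=\inf\{r\ge b:\tau_n(r)\le q\},\qquad Y_n(q)=\sigma_n^{-1}(G_n-G)\psi_{r(q)},$$

with $\psi_\infty=0$. The function $L$ is strictly decreasing as long as it is positive, so $M=\sigma_nY_n\circ\tau_n$ almost surely. By passing to subsequences we may assume that $\tau_n(0)\to T$.

The covariance of $Y_n(q)$ and $Y_n(q')$ differs from $q\wedge q'\wedge\tau_n(0)$ by at most $\omega(\infty)^2/\Lambda(b)$, which tends to zero. The summands of $Y_n$ are bounded by $(nb\Lambda(b))^{-1/2}$, which also tends to zero. So the finite-dimensional distributions converge to those of $W(\cdot\wedge T)$.

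On an interval $[q,q+1/k]$ apply Lemma 3 with $w=\psi_{r(q+1/k)}-\psi_{r(q)}$ and indicators of half-lines. The fourth moment of the oscillation of $Y_n$ on this interval is at most $Ck^{-1}\{k^{-1}+(nb\Lambda(b))^{-1}\}$. Summing over $k$ such intervals proves asymptotic equicontinuity. Thus $Y_n\to_{\mathscr D}W(\cdot\wedge T)$ in the uniform metric, and $\|M\|_\infty=O_p(\sigma_n)$.

The maps $y\mapsto\operatorname{val}\{y(\tau_n(s\vee t))+D(s,t)/\sigma_n\}$ are Lipschitz with constant $1$, and $\sup_r|W(\tau_n(r)\wedge T)-W(\tau_n(r))|\to0$. With $H(s,t)=M(s\vee t)+D(s,t)$, it therefore remains to prove that

$$\hat V_n(x)-V(x)=\operatorname{val}H+o_p(\sigma_n). \tag{14}$$

*Step 3: short windows do not matter.* Let $v^+$ be the value of $H$ under the restriction $s\ge b$, and $v^-$ its value under the restriction $t\ge b$. By (9) and (13),

$$v^--o_p(\sigma_n)\le\hat V_n(x)-V(x)\le v^++o_p(\sigma_n).$$

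Put $\eta=A\omega(Bb)$ and $\varepsilon=2\eta+2\|M\|_\infty/B$, so that $\varepsilon=o_p(\sigma_n)$. For large $n$ we have $Bb\le\delta$, and hence $|D|\le\eta$ on $[0,Bb]^2$. Note that $M$ is constant on $[0,b]$.

Let $s<b$ and $m=\sup_tH(s,t)$. Then $m\ge H(s,0)\ge-\|M\|_\infty$. If $t\le Bb$, then $H(b,t)\le m+2\eta$. If $t>Bb$, then $D(b,t)\le\alpha D(s,t)+\eta$, where $\alpha=(s+t)/(b+t)\in[1-1/B,1]$. In that case

$$H(b,t)\le\alpha m+(1-\alpha)\|M\|_\infty+\eta\le m+\varepsilon .$$

It follows that $v^+\le\operatorname{val}H+\varepsilon$.

Next let $t<b$ and $m=H(s,t)\wedge\|M\|_\infty$. If $s\le Bb$, then $H(s,b)\ge m-2\eta$. If $s>Bb$, then with $\alpha=(s+t)/(s+b)$,

$$H(s,b)\ge\alpha m-(1-\alpha)\|M\|_\infty-\eta\ge m-\varepsilon .$$

Since $\operatorname{val}H\le\sup_tH(0,t)\le\|M\|_\infty$, we obtain $v^-\ge\operatorname{val}H-\varepsilon$. This proves (14). □

**PROOF OF LEMMA 7.** Write $H(s,t)=W(\tau(s\vee t))+D(s,t)$. For $0<q\le\tau(0)$ let $r(q)$ be the largest $r$ with $\tau(r)=q$. For a continuous path $y$ put

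$$\Delta(q,y)=\min_{s\le r(q)\wedge x}\ \max_{t\le r(q)}\{y(\tau(s\vee t)-q)+D(s,t)\}.$$

Let $q_\pm$ be the first time at which $W$ hits $\pm a$, and let $W_\pm=W(q_\pm+\cdot)\mp a$. We claim that

$$\begin{aligned}\{\operatorname{val}H>a\}&\subset\{q_+\le\tau(0),\ \Delta(q_+,W_+)>0\},\\ \{\operatorname{val}H<-a\}&\subset\{q_-\le\tau(0),\ \Delta(q_-,W_-)<0\}.\end{aligned} \tag{15}$$

If $q_+>\tau(0)$, the choice $s=0$ shows that $\operatorname{val}H\le a$. Suppose that $q_+\le\tau(0)$ and $\Delta(q_+,W_+)\le0$, and put $r=r(q_+)$. Then some $s\le r\wedge x$ satisfies $H(s,t)\le a$ for all $t\le r$. Taking $t=r$ gives $D(s,r)\le0$. For $t>r$ we then have $D(s,t)\le0$ and $W(\tau(t))\le a$. So $H(s,t)\le a$ for every $t$, which proves the first inclusion.

If $q_->\tau(0)$, the choice $t=0$ shows that $\operatorname{val}H\ge-a$. Suppose that $q_-\le\tau(0)$ and $\Delta(q_-,W_-)\ge0$, and put $r=r(q_-)$. For every $s\le r\wedge x$ there is a $t\le r$ with $H(s,t)\ge-a$. If $r<x$, the $t$ belonging to $s=r$ satisfies $D(r,t)\ge0$. For $s>r$ this same $t$ gives $H(s,t)\ge W(\tau(s))\ge-a$. This proves the second inclusion.

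By symmetry and the strong Markov property, $(q_+,W_+)$ and $(q_-,W_-)$ have the same distribution. The right sides of (15) impose mutually exclusive conditions on this pair. Their probabilities therefore add up to at most $P\{q_+\le1\}=P\{|\xi|>a\}$. □

**PROOF OF LEMMA 8.** Let $\Pi_n$ be the point process of the $(Z_i-x)/a_n$, and let $\lambda_n$ be its intensity. By scaling, $\tilde X_n(s,t)=\int\phi_{s,t}\,(d\Pi_n-\lambda_n\,du)$. Let $\tilde X_n^R$ be this integral restricted to $[-R,R]$.

For $x+a_nu>0$ we have

$$\lambda_n(u)=\frac1\pi\int_{(u,\infty)}\frac{d\mu_n(v)}{\sqrt{v-u}},\qquad\mu_n(E)=n\sqrt{a_n}\,\mu(x+a_nE).$$

Here $\mu_n(0,v]\to v^\gamma$ and, if $x>0$, $\mu_n(-v,0]\to\beta v^\gamma$. Inserting the limit measure in the integral gives $\lambda$.

The map $v\mapsto\psi_0(v-\cdot)$ is continuous into $L_1[-R,R]$. Hence the contribution to $\lambda_n$ of $v\in[-R,R']$ converges in that space. For $R'\ge2R$ the contribution of $v>R'$ is at most $Cna_n\bar g(R'a_n)$ on $[-R,R]$, which is small for large $R'$ by (12). So $\lambda_n\to\lambda$ in $L_1[-R,R]$.

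Lemma 5 and Potter's bound give, for large $n$ and all $r\le1$,

$$\int_{-r}^r\lambda_n\le C'\sqrt r\,\frac{\omega(ra_n)}{\omega(a_n)}\le C'r^{(1+\gamma)/2}.$$

Consequently $\int_{-r}^rw_0\lambda_n\le C'r^{\gamma/2}$, and therefore $\int_{-R}^Rw_0|\lambda_n-\lambda|\to0$.

For $u\ne0$ the function $(s,t)\mapsto\phi_{s,t}(u)$ belongs to $C_0$, with norm at most $Cw_0(u)$ by Lemma 4(i). So $\tilde X_n$, $\tilde X_n^R$ and $X^R$ have paths in $C_0$, and the compensator of $\tilde X_n^R$ converges in $C_0$ to that of $X^R$. The total variation distance between the laws of $\Pi_n$ and $\Pi$, both restricted to $[-R,R]$, is at most

$$\frac1n\Big(\int_{-R}^R\lambda_n\Big)^2+\int_{-R}^R|\lambda_n-\lambda|\to0 .$$

Thus $\tilde X_n^R\to_{\mathscr D}X^R$ in $C_0$, jointly for finitely many $R$.

Finally, apply Lemma 4(i) with $h=0$ and Lemma 3 with $w=w_01\{|u|>Ra_n\}$. By (12),

$$\limsup_{n\to\infty}E\|\tilde X_n-\tilde X_n^R\|_\infty\le C\limsup_{n\to\infty}\sqrt{na_nGw_{Ra_n}^2}\le C'R^{\gamma/2-1/4}.$$

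By Fatou's lemma, a bound of the same order holds for $E\|X^{R'}-X^R\|_\infty$ when $R'>R$. So $X^R$ converges in probability to some $X$. The last display also allows the limits in $n$ and $R$ to be interchanged [Billingsley (1999), Theorem 3.2], which gives $\tilde X_n\to_{\mathscr D}X$. □
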